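# The Very Noisy Capacity of Cover's Erasure and Z Relay Channels: Infinitely Many Corners and No Bounded-Alphabet Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cover's symmetric primitive relay channel, a relay and a destination observe the source through independent copies of one channel, and the relay has a noiseless link of rate $C_0$ to the destination. We take that channel to be the binary erasure channel or the Z-channel, with delivery probability $p\to0$. At link rates that fall short of lossless forwarding by $\ln\kappa$ nats per delivered symbol, we determine the capacity up to $o(p^2)$ for every integer $\kappa\ge1$ and every real $\kappa\ge14$. The limiting gap to the cutset bound has infinitely many corners. It follows that, for these two channels, the capacity as a function of $(p,C_0)$ is not given by any formula with a bounded number of letters and bounded auxiliary alphabets. The converse uses hypercontractivity for global functions.

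## I. Introduction

In 1987 Cover [1] singled out the following case of the relay problem. The source's input $X$ reaches the relay as $Z$ and the destination as $Y$, through two independent copies of a channel $W$. The relay can then send $C_0$ nats per channel use to the destination. This is the symmetric case of the primitive relay channel [2]. Liu and Özgür [6] regard it as the simplest model that still contains most of the difficulty of relaying.

The cutset bound and the basic coding schemes are due to Cover and El Gamal [3]. The cutset bound was later improved using concentration of measure [4], [5], reverse hypercontractivity [6] and rearrangement [7]. Liu [8] found the smallest $C_0$ at which the capacity of a discrete symmetric channel saturates. El Gamal, Gohari and Nair [9] obtained a general single-letter strengthening of the cutset bound. A chaining scheme appears in [10]. These works leave open whether sharper bounds of the same kind could eventually meet.

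Körner [11] raised the general question of when single-letter answers exist. Agarwal [12] ruled out a class of finite-letter formulas for channels with memory. Recent work studies closed forms for a one-bit MIMO channel using o-minimal structures [13], and uncomputability for Gaussian networks [14]. On the other hand, Li [15] showed that single-letter descriptions of relay capacity exist if auxiliary alphabets may be unbounded; see also [16]. A negative answer must therefore involve cardinality bounds.

In this paper we give a negative answer for Cover's own model with two textbook channels. We do so by computing the capacity in a limit. For the erasure channel with erasure probability $1-p$ and any fixed $\kappa\ge14$, we show that as $p\to0$,
$$
C\Big(p,\;p\ln\frac{2e}{\kappa p}\Big)=\Big[2p-p^2-\tfrac32\big(L(\kappa)-1\big)p^2+o(p^2)\Big]\ln2 ,
$$
where
$$
L(\kappa):=k+\frac{\ln(\kappa/k)}{\ln(1+1/k)},\qquad k=\lfloor\kappa\rfloor. \tag{1}
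$$
As a function of $\ln\kappa$, $L$ is piecewise linear, and its corner at $\kappa=k$ is attained by $k$-fold repetition. The same function governs the Z-channel. By a theorem of Wilkie [17], no finite-letter formula with bounded auxiliary alphabets can produce infinitely many corners. Hence every upper bound and every lower bound of that kind is loose for these channels. In contrast, the cutset bound is tight for erasure networks when the destination knows all erasure locations [18].

As in [6], the converse is a lower bound on the entropy of the relay message given the codeword. That paper points out that its semigroup argument loses force at high link rates, which is the regime considered here. We track the coordinates that a receiver can infer as its observation grows, and classify them by the number of received symbols responsible for the inference. Several ingredients are borrowed: the area formula [19], [20], conditioning on a few random coordinates [21], boosting sets [22], global hypercontractivity [23], and entropy counting in a random order [24].

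Section II states the problem and Section III collects the tools. The results are in Section IV, and the two main lemmas are proved in Section V.

## II. Problem Formulation

Fix $\mathcal A\subseteq\{0,1\}$. The channel $W_p$ has binary input. An input in $\mathcal A$ is delivered unchanged with probability $p$, and in every other case the output is a blank. For a law $\pi$ on $\{0,1\}$ put
$$
\psi(\pi):=\sum_{x\in\mathcal A}\pi(x)\ln\frac1{\pi(x)} .
$$
Let $\pi^*$ maximize this concave function, and write $c:=\psi(\pi^*)$ and $\alpha:=\pi^*(\mathcal A)$. All results concern the following two cases.

| Channel | $\mathcal A$ | $c$ | $\alpha$ |
|---|---|---|---|
| Binary erasure | $\{0,1\}$ | $\ln 2$ | $1$ |
| Z | $\{1\}$ | $1/e$ | $1/e$ |

A code of blocklength $n$ and rate $R$ consists of:

1. a codebook of $\lceil e^{nR}\rceil$ words in $\{0,1\}^n$, one of which is chosen uniformly and sent as $X^n$;
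2. a relay message $U=f_n(Z^n)$ taking at most $\lceil e^{nC_0}\rceil$ values;
3. a decoder that estimates the message from $(Y^n,U)$.

Here $Y^n$ and $Z^n$ are conditionally independent outputs of $W_p^{\otimes n}$. The capacity $C(p,C_0)$ is the supremum of the rates achievable with vanishing average error probability.

Independent outputs of $W_q$ and $W_{q'}$ merge, without loss of information about the input, into one output of $W_{q+q'-qq'}$. Thus the broadcast cut $C(p,\infty)$ is the capacity of $W_{2p-p^2}$. Let $\iota(q)$ be the mutual information across $W_q$ with input $\pi^*$.

**Proposition 1.**

(a) $c-\psi(\pi)\ge\frac12(\pi(\mathcal A)-\alpha)^2$ for every $\pi$.

(b) If $q=1-e^{-\lambda}$, then both $\iota(q)$ and the capacity of $W_q$ equal $c\lambda-\frac12c\alpha\lambda^2+O(\lambda^3)$.

(c) If $R<C(p,C_0)$, there are $n$, $X^n$ and $U=f(Z^n)$ with $I(X^n;Y^n,U)\ge nR$ and $H(U)\le n(C_0+p^2)$.

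*Proof.* Part (a) is trivial for the erasure channel. For the Z-channel it follows from $(-a\ln a)''\le-1$ on $(0,1]$.

For (b), an input $\pi$ with $a=\pi(\mathcal A)$ gives mutual information
$$
q\psi(\pi)-(1-aq)\ln(1-aq)+a(1-q)\ln(1-q)=q\psi(\pi)+\tfrac12a(1-a)q^2+O(q^3).
$$
By (a), the maximum over $\pi$ is within $O(q^3)$ of the value at $\pi^*$. Now use $c-\alpha(1-\alpha)=c\alpha$, which holds in both cases.

Part (c) is Fano's inequality for a long code of rate slightly above $R$. ∎

## III. Preliminaries

### A. Notation

Logarithms are natural and $h$ is the binary entropy function. We write $X,Y,Z$ for $X^n,Y^n,Z^n$, and assume $p\le1/2$.

Let $G:=\{i:X_i\in\mathcal A\}$. Let $\tau_1,\dots,\tau_n$ be i.i.d. uniform on $[0,1/p]$ and independent of $X$. For $0\le s\le2$ put
$$
T_s:=\{i\in G:\tau_i\le s\},\qquad O_s:=(T_s,X_{T_s}).
$$
Then $O_s$ is an output of $W_{sp}^{\otimes n}$. We identify $Z$ with $O_1$, and write $T:=T_1$ and $\mu:=\mathbb E|T|$. For $s\ge1$, the set $T$ is obtained from $T_s$ by keeping each element independently with probability $1/s$.

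### B. The area formula

Define
$$
u(s):=\sum_{j=1}^n\mathbb E\big[c-\psi(P_{X_j|O_s})\big].
$$
Each term is nonnegative, and $u$ is nondecreasing because $\psi$ is concave. A delivered coordinate contributes $c$, so $u(s)\ge cs\mu$.

**Lemma 2** (cf. [19], [20]). $\dfrac{d}{ds}I(X;O_s)=\dfrac{p}{1-sp}\,\big(nc-u(s)\big)$ for $0<s<2$.

*Proof.* For fixed $n$ and a fixed input law, the mutual information across $W_\epsilon^{\otimes n}$ is $\epsilon\sum_j\psi(P_{X_j})+O(\epsilon^2)$. Indeed, only outputs with exactly one delivered symbol contribute at first order. Passing from $O_s$ to $O_{s'}$ amounts to merging in an independent output with $\epsilon=(s'-s)p/(1-sp)$. Apply the expansion conditionally on $O_s$. ∎

### C. Global hypercontractivity

In this subsection $G$ is fixed. The products $\chi_S=\prod_{i\in S}\chi_i$, $S\subseteq G$, where
$$
\chi_i=\frac{1\{i\in T\}-p}{\sqrt{p(1-p)}},
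$$
form an orthonormal basis for functions of $T$. Write $f=\sum_S\hat f(S)\chi_S$. The generalized influences of $f$ are
$$
\mathrm{Inf}_S(f):=\mathbb E\Big[\Big(\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f\big((T\setminus S)\cup S'\big)\Big)^2\Big]=\frac{\sum_{E\supseteq S}\hat f(E)^2}{(p(1-p))^{|S|}} .
$$

**Lemma 3** ([23, Theorem 1.3]). For $p\le1/2$ and every real $f$,
$$
\Big\|\sum_S5^{-|S|}\hat f(S)\chi_S\Big\|_4^4\le\|f\|_2^2\,\max_S\mathrm{Inf}_S(f).
$$

We need the following consequence, a form of the noise sensitivity theorem of [23].

**Lemma 4.** Let $f$ take values in $\{0,1\}$, and suppose $\mathbb E[f\mid S\subseteq T]\le\eta$ whenever $|S|\le r$. Then
$$
\mathbb E\big[\mathbb E[f\mid T_{3/2}]^2\big]\le\big(18^r\eta^{1/3}+(2/3)^r\big)\,\mathbb Ef .
$$

*Proof.* For $S'\subseteq S$ and $|S|\le r$ we have $\mathbb Ef((T\setminus S)\cup S')\le(1-p)^{-r}\eta\le2^r\eta$. Cauchy–Schwarz then gives $\mathrm{Inf}_S(f)\le8^r\eta$.

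Let $g=\sum_{|S|\le r}\hat f(S)\chi_S$. Lemma 3, applied to $\sum_{|S|\le r}5^{|S|}\hat f(S)\chi_S$, gives $\|g\|_4^4\le5000^r\eta\|g\|_2^2$. By Hölder, $\|g\|_2^2=\mathbb E[fg]\le(\mathbb Ef)^{3/4}\|g\|_4$. Hence $\|g\|_2^2\le18^r\eta^{1/3}\mathbb Ef$.

The variables $\mathbb E[\chi_i\mid T_{3/2}]$ are independent and centered, with variance at most $2/3$. So the left side of the claim is at most $\sum_S(2/3)^{|S|}\hat f(S)^2\le\|g\|_2^2+(2/3)^r\mathbb Ef$. ∎

### D. Finite formulas

A subset of $\mathbb R^d$ is *definable* if it is described by a finite statement built from real constants, $+$, $\times$, $<$, $\exp$, logical connectives, and quantifiers over real variables. We call a real function a *finite formula* if its graph is definable.

This includes every capacity expression with a fixed number of channel uses and a fixed number of auxiliary variables on fixed finite alphabets. A joint law of such variables is a finite list of reals. Markov constraints are polynomial equations in that list, and entropies are finite formulas in it. Suprema and infima may be nested to any finite depth.

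**Lemma 5** (Wilkie [17]). Every definable subset of $\mathbb R$ is a finite union of points and intervals.

## IV. Main Results

### A. Capacity asymptotics

For $\theta>0$ let $\bar w:=\frac{28}{27}\theta$, and define
$$
\ell(x):=\min_{0<w\le\bar w}\{xw-\ln w-1\},\qquad \Phi(\theta):=\max_{k\in\{0,1,2,\dots\}}\{\ell(k)-\theta k\}. \tag{2}
$$
The function $\ell$ is concave on $[0,\infty)$ and equals $\ln x$ for $x\ge1/\bar w$. Our main estimate is the following.

**Lemma 6.** Fix $\Gamma\ge1$ and $\theta>0$, and let $p\to0$ along a sequence. For each $p$, let $n$, the law of $X$, and $U=f(Z)$ be arbitrary subject to
$$
\tfrac1nI(X;Y,U)\ge C(p,\infty)-\tfrac32c\alpha(\Gamma-1)p^2. \tag{3}
$$
Then $I(X;U)\ge ncp-O(np^2)$, and
$$
H(U|X)\ge\alpha np\Big[\ln\frac ep-\Phi(\theta)-\theta\Gamma-o(1)\Big].
$$

For $\kappa\ge1$ define the link rate
$$
C_0(p,\kappa):=cp+\alpha p\ln\frac e{\kappa p}.
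$$
Up to $O(p^2)$, the value at $\kappa=1$ is the entropy of the relay's observation under the input $\pi^*$.

**Lemma 7.** For each fixed integer $k\ge1$,
$$
C\big(p,C_0(p,k)\big)\ge C(p,\infty)-\tfrac32c\alpha(k-1)p^2-O(p^3).
$$

Define the normalized gap $\Gamma_p(\kappa)\ge1$ by
$$
C\big(p,C_0(p,\kappa)\big)=C(p,\infty)-\tfrac32c\alpha\big(\Gamma_p(\kappa)-1\big)p^2. \tag{4}
$$

**Theorem 8.** For the binary erasure channel and the Z-channel, with $L$ as in (1):

(a) If $\kappa$ is a positive integer, or if $\kappa\ge14$, then $\lim_{p\to0}\Gamma_p(\kappa)=L(\kappa)$.

(b) If $\kappa>1$ is not an integer, then
$$
\kappa<\liminf_{p\to0}\Gamma_p(\kappa)\le\limsup_{p\to0}\Gamma_p(\kappa)\le L(\kappa).
$$

In particular, $\Gamma_p(\kappa)\to\kappa$ if and only if $\kappa$ is an integer.

*Proof.* The rate $C_0(p,\kappa)$ is affine in $\ln\kappa$. Time sharing between consecutive integers in Lemma 7 therefore gives $\limsup\Gamma_p(\kappa)\le L(\kappa)$.

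Let $\Gamma_*:=\liminf\Gamma_p(\kappa)$ and take $\Gamma>\Gamma_*$. By Proposition 1(c), along a sequence $p\to0$ we can satisfy (3) with $H(U)\le nC_0(p,\kappa)+np^2$. Since $H(U)=I(X;U)+H(U|X)$, Lemma 6 gives $\ln\kappa\le\Phi(\theta)+\theta\Gamma$. Hence
$$
\Gamma_*\ge\frac{\ln\kappa-\Phi(\theta)}\theta\qquad\text{for every }\theta>0. \tag{5}
$$

First take $\theta=1/\kappa$. Over real $x\ge0$, the function $\ell(x)-\theta x$ has its unique maximum $\ln\kappa-1$ at $x=\kappa$. So $\Gamma_*\ge\kappa$, strictly if $\kappa$ is not an integer. This proves (b) and the integer case of (a).

Now let $k=\lfloor\kappa\rfloor\ge14$ and $\theta=\ln(1+1/k)$. Then $k\bar w\ge\frac{28}{27}(1-\frac1{2k})\ge1$. The concave function $\ell(x)-\theta x$ thus takes the same value $\ln k-\theta k$ at $k$ and at $k+1$, so this value is $\Phi(\theta)$. Now (5) reads $\Gamma_*\ge L(\kappa)$. ∎

### B. Nonexistence of a finite formula

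**Corollary 9.** For the binary erasure channel and the Z-channel, the function $(p,C_0)\mapsto C(p,C_0)$ is not a finite formula. More precisely, let $F(p,C_0)$ be a finite formula, and take the limits below along $C_0=C_0(p,\kappa)$.

(a) If $F\ge C$ everywhere, then $\liminf_{p\to0}(F-C)/p^2>0$ for every sufficiently large noninteger $\kappa$.

(b) If $F\le C$ everywhere, then $\liminf_{p\to0}(C-F)/p^2>0$ for every sufficiently large integer $\kappa$.

*Proof.* Define $\Gamma^F_p(\kappa)$ by putting $F$ on the left side of (4). This is a finite formula in $(p,\kappa)$, because $C(p,\infty)$ is one.

For each $\kappa$ the limit $\Gamma^F(\kappa)=\lim_{p\to0}\Gamma^F_p(\kappa)$ exists in $[-\infty,\infty]$. Otherwise some set $\{p:\Gamma_p^F(\kappa)>t\}$ would have infinitely many components, contrary to Lemma 5.

The set $\mathcal E=\{\kappa\ge1:\Gamma^F(\kappa)\le\kappa\}$ is definable, so it either is bounded or contains all large reals. If $F\ge C$, then $\mathcal E$ contains every positive integer by Theorem 8(a). It therefore contains all large reals, and Theorem 8(b) gives (a). If $F\le C$, then $\mathcal E$ contains no noninteger by Theorem 8(b). It is therefore bounded, and Theorem 8(a) gives (b). ∎

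*Remark 1.* Part (a) applies to the bound of [6] and to [9, Proposition 1], whose auxiliary alphabet is bounded. Part (b) applies to the combined decode-and-compress rate of [3], with any fixed number of letters and any fixed auxiliary alphabets.

*Remark 2.* Fix any finite input and output alphabets with at least two letters each. No finite formula in $(W,C_0)$ gives the capacity of Cover's channel on these alphabets, since it would specialize to one for the Z-channel.

## V. Proofs

### A. Proof of Lemma 6

Steps 1 and 2 reduce the lemma to a bound on $H(T|K,X)$, where $K$ is the set of coordinates that the relay message nearly reveals. Steps 3–6 compare the benefit and the cost of a coordinate inferred from $m$ received symbols. Up to a common factor, its contribution to this entropy is at most the harmonic number $\gamma_m:=1+\frac12+\dots+\frac1m$, and its cost in rate is $\frac23\int_1^2s^m\,ds$. The two agree only when $m=1$.

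**Step 1: consequences of (3).** The observation $O_{2-p}$ carries as much information about $X$ as $(Y,Z)$. Put $\lambda=-\ln(1-p)$. Integrating Lemma 2, then using (3) and Proposition 1(b), gives
$$
p\int_0^{2-p}u(s)\,ds\le2nc\lambda-I(X;Y,Z)\le nc\alpha p^2\big(\tfrac12+\tfrac32\Gamma+O(p)\big).
$$
By monotonicity, $u(0)\le u(1)\le u(3/2)=O(np)$. Proposition 1(a) and Cauchy–Schwarz give $\big|\mathbb E|G|-\alpha n\big|\le\sqrt{2nu(0)}$. Using also $u(s)\ge cs\mu$ on $[0,1]$, we obtain
$$
\mu=\alpha np+O(np^{3/2}),\qquad\int_1^{2-p}u(s)\,ds\le\big(\tfrac32\Gamma+o(1)\big)c\mu. \tag{6}
$$

Since $U$ and $Y$ are independent given $X$,
$$
I(X;U)\ge I(X;Y,U)-I(X;Y)\ge ncp-O(np^2).
$$
This is the first claim of the lemma. It also gives $I(X;Z|U)=I(X;Z)-I(X;U)=O(np^2)$.

**Step 2: the known coordinates.** Reveal $\lceil n\sqrt p\,\rceil$ coordinates of $Z$ in a uniformly random order. By the chain rule and averaging, there is a fixed set $J$ with $|J|<n\sqrt p$ such that $V:=(U,Z_J)$ satisfies
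$$
\sum_jI(X_j;Z_j|V)\le p^{-1/2}I(X;Z|U)=O(np^{3/2}).
$$
Let $\pi_j:=P_{X_j|V}$ and $\pi_{j,s}:=P_{X_j|O_s}$ be the posterior laws. For $1\le s\le2$ define
$$
K':=\{j:\pi_j(X_j)\ge1-p^{1/4}\},\qquad K:=K'\cup T,\qquad K_s:=\{j:\pi_{j,s}(X_j)\ge1-p^{1/8}\}.
$$
The set $K$ is a function of $(X,T)$, and $K_s$ is a function of $(X,T_s)$.

Let $E_j$ be the event that $\max_x\pi_j(x)\ge1-p^{1/4}$, and let $\hat X_j$ be the maximizer. Since $\psi$ is concave and bounded by the entropy,
$$
\big(c-h(p^{1/4})\big)\sum_j\mathbb P[E_j]\le u(1),\qquad\big(c-h(p^{1/8})\big)\mathbb E|K_s|\le u(s).
$$
So there is a constant $b$ such that, for small $p$,
$$
\max\{np,\ \mathbb E|K|,\ \mathbb E|K_{3/2}|\}\le b\mu,\qquad\int_1^{2-p}\mathbb E|K_s|\,ds\le\big(\tfrac32\Gamma+o(1)\big)\mu. \tag{7}
$$

The Markov chain $V-O_s-X$ gives
$$
\mathbb E\big[1_{E_j}\big(1-\pi_{j,s}(\hat X_j)\big)\big]=\mathbb P[E_j,\ \hat X_j\ne X_j]\le p^{1/4}\,\mathbb P[E_j].
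$$
By Markov's inequality, $\mathbb P[j\in K'\setminus K_s]\le p^{1/8}\mathbb P[E_j]$. Since $T\subseteq K_s$,
$$
\mathbb E|K\setminus K_s|=o(\mu)\quad\text{uniformly in }s\in[1,2]. \tag{8}
$$

If $j\in T$, then $Z_j$ determines $X_j$. Hence
$$
I(X_j;Z_j|V)\ge\mathbb E\Big[1\{j\in T\}\ln\frac1{\pi_j(X_j)}\Big]\ge p^{1/4}\,\mathbb P[j\in T\setminus K'],
$$
and so $\mathbb E|T\setminus K'|=O(np^{5/4})$. The set $K$ is determined by $(X,U,T\cap J,T\setminus K')$. Therefore
$$
H(K|U,X)\le n\sqrt p\,h(p)+nh\big(O(p^{5/4})\big)=o(np).
$$
Finally, $H(U|X)=H(T|X)-H(T|U,X)$, where $H(T|X)=\mu h(p)/p$ and $H(T|U,X)\le H(K|U,X)+H(T|K,X)$. With (6) this gives
$$
H(U|X)\ge\alpha np\ln\frac ep-H(T|K,X)-o(np).
$$
It remains to prove
$$
\limsup_{p\to0}\frac{H(T|K,X)}\mu\le\Phi(\theta)+\theta\Gamma. \tag{9}
$$
Pass to a subsequence on which this upper limit is a limit.

**Step 3: cores.** We use four parameters: $\delta\in(0,1)$, an integer $r\ge1$, a rational $\eta>0$ with $\eta^4\le2^{-r-1}$, and $\Delta>0$. We write $\varepsilon$ for any nonnegative quantity that vanishes when upper limits are taken in the order
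$$
p\to0,\qquad\Delta\to\infty,\qquad\eta\to0,\qquad r\to\infty,\qquad\delta\to0 .
$$

Put $\eta_0:=\sqrt p$ and $\eta_m:=\eta^{5^{r-m}}$ for $1\le m\le r$. For small $p$ we have $\eta_{m-1}\le\eta_m^5$ for all such $m$. For $S\subseteq G$ let
$$
\phi_j(S):=\mathbb P[j\in K\mid X,\ S\subseteq T].
$$
A *core of $j$* is an inclusion-minimal set $S$ with $|S|\le r$ and $\phi_j(S)\ge\eta_{|S|}$. Cores depend only on $X$. If the empty set is a core of $j$, it is the only one. Let $\mathcal C_{j,m}$ be the family of cores of $j$ of size $m$.

We claim that for $|S_0|<m\le r$,
$$
\sum_{S\in\mathcal C_{j,m},\ S\supseteq S_0}p^{m-|S_0|}\le\frac{4\phi_j(S_0)}{\eta_m^2}. \tag{10}
$$
Condition on $X$ and on $S_0\subseteq T$, and view $1\{j\in K\}$ as a function of $T\setminus S_0$. For a core $S$ in the sum, its Fourier coefficient at $S\setminus S_0$ is
$$
\Big(\frac p{1-p}\Big)^{(m-|S_0|)/2}\sum_{S_0\subseteq S'\subseteq S}(-1)^{|S\setminus S'|}\phi_j(S').
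$$
By minimality, the alternating sum is at least $\eta_m-2^r\eta_{m-1}\ge\eta_m/2$. Parseval's identity gives (10).

Let $N_j(s)$ count the nonempty cores of $j$ contained in $T_s$, for $1\le s\le2$. Take two distinct cores, of sizes $m$ and $m'$. Their intersection $S_0$ is a proper subset of both, so $\phi_j(S_0)\le\eta_{\min(m,m')}^5$. Both cores lie in $T_s$ with probability at most $4^rp^mp^{m'-|S_0|}$. Sum over the second core by (10), then over the at most $2^r$ choices of $S_0$, and then over the first core by (10). This gives
$$
\mathbb E\big[N_j(s)(N_j(s)-1)\mid X\big]\le\beta_r\eta\,\phi_j(\emptyset),\qquad\beta_r:=16r^28^r .
$$
Since $\mathbb E\sum_j\phi_j(\emptyset)=\mathbb E|K|$,
$$
\sum_j\mathbb E\big[N_j(s)(N_j(s)-1)\big]\le\beta_r\eta\,b\mu. \tag{11}
$$

**Step 4: the cost of cores.** For $1\le m\le r$ define
$$
a_m:=\frac1\mu\,\mathbb E\sum_{j\in K}\#\{S\in\mathcal C_{j,m}:S\subseteq T\},
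$$
and let
$$
a_\infty:=\frac1\mu\,\mathbb E\,\#\{j\in K:T\text{ contains no core of }j\}.
$$
For an event $A$ and an integer $N\ge0$,
$$
N1_A\le1_A+N(N-1). \tag{12}
$$
Together with (11), this shows that
$$
\sum_{m=1}^ra_m\le b(1+\beta_r\eta). \tag{13}
$$

Since $T$ is a random thinning of $T_s$,
$$
\mathbb P[S\subseteq T_s,\ j\in K_s\mid X]=s^{|S|}\,\mathbb P[S\subseteq T,\ j\in K_s\mid X].
$$
Summing over $j$ and its nonempty cores yields
$$
\mathbb E\sum_{j\in K_s}N_j(s)\ge\mu\sum_{m=1}^ra_ms^m-2^r\,\mathbb E\sum_{j\in K\setminus K_s}N_j(1).
$$
Apply (12) to both expectations, and use (8) and (11). Uniformly in $s$,
$$
\sum_{m=1}^ra_ms^m\le\frac{\mathbb E|K_s|}\mu+(1+2^r)\beta_r\eta b+o(1).
$$

We integrate this over $[1,2-p]$, using (7) and (13). We have $\frac23\int_1^2s\,ds=1$. For $m\ge2$, the bounds $2^{m+1}-1\ge\frac79(m+1)^2$ and $\gamma_m\le\frac{m+1}2$ give
$$
\frac23\int_1^2s^m\,ds=\frac23\cdot\frac{2^{m+1}-1}{m+1}\ge\frac{28}{27}\gamma_m .
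$$
Therefore
$$
a_1+\frac{28}{27}\sum_{m=2}^r\gamma_ma_m\le\Gamma+\varepsilon. \tag{14}
$$

Next, let $f_j$ indicate that $j\in K$ and $T$ contains no core of $j$. Take $|S|\le r$. If $S$ contains a core of $j$, then $\mathbb E[f_j\mid X,S\subseteq T]=0$. Otherwise this expectation is at most $\phi_j(S)<\eta$. So Lemma 4 applies conditionally on $X$. By Cauchy–Schwarz,
$$
a_\infty\mu-\mathbb E|K\setminus K_{3/2}|\le\mathbb E\sum_{j\in K_{3/2}}\mathbb E[f_j\mid X,T_{3/2}]\le b\mu\sqrt{18^r\eta^{1/3}+(2/3)^r}.
$$
In view of (8) and the order of limits,
$$
a_\infty\ln(1+1/\delta)\le\varepsilon. \tag{15}
$$

**Step 5: cores of size one.** For $i\in G$ let
$$
B_i:=\{j:\{i\}\text{ is a core of }j\},\qquad d_i:=|B_i\cap K|.
$$
Then $\mathbb E\sum_{i\in T}d_i=a_1\mu$. The integers $d_i$ play the role of repetition lengths.

Let $\mathcal H:=\{i\in G:|B_i|>\Delta\}$, and split $T$ into $T^0:=T\cap\mathcal H$ and $T^1:=T\setminus\mathcal H$. By (10),
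$$
\mathbb E|T^0|\le\frac p\Delta\,\mathbb E\sum_{i\in G}|B_i|\le\frac{4b\mu}{\eta_1^2\Delta}.
$$
Compare $T^0$ with the law that gives each $A\subseteq K$ the mass $\delta^{|A|}(1+\delta)^{-|K|}$. This gives
$$
H(T^0|K,X)\le\mathbb E|T^0|\ln\frac1\delta+\delta\,\mathbb E|K|\le\varepsilon\mu. \tag{16}
$$

For each $j$ put
$$
k_j:=\max\{d_i:i\in G\setminus\mathcal H,\ j\in B_i\},
$$
with $\max\emptyset=0$. This is a function of $(K,X)$. We claim that, along a further subsequence,
$$
\mathbb E\sum_{i\in T}(k_i-d_i)^+\le\varepsilon\mu. \tag{17}
$$

For rational $\zeta\in(0,\frac12]$ define
$$
M_p(\zeta):=\frac p\mu\,\mathbb E\sum_{i\in G}\sum_j\phi_j(\{i\})\,1\big\{\phi_j(\emptyset)<\sqrt p,\ \phi_j(\{i\})\ge\zeta\big\}.
$$
This is the quantity $a_1$ for the parameters $(r,\eta)=(1,\zeta)$. By (13), its upper limit as $p\to0$ is at most $b(1+\beta_1)$. By a diagonal argument, we may assume that $M_p(\zeta)\to M(\zeta)$ for all such $\zeta$. The function $M$ is bounded and nonincreasing, so $M(0+)$ exists.

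Let $D_i$ be the union of the sets $B_{i'}$, $i'\in G\setminus\mathcal H$, that contain $i$. It depends only on $X$, and
$$
\sum_i|D_i|\le n\Delta^2,\qquad k_i-d_i\le|K\cap(D_i\setminus B_i)|.
$$
Every $j\in D_i\setminus B_i$ has $\phi_j(\emptyset)<\sqrt p$ and $\phi_j(\{i\})<\eta_1$. So for small $\eta$ and rational $\zeta<\eta_1$,
$$
\frac1\mu\,\mathbb E\sum_{i\in T}(k_i-d_i)^+\le\frac p\mu\,\mathbb E\sum_{i\in G}\ \sum_{j\in D_i\setminus B_i}\phi_j(\{i\})\le b\zeta\Delta^2+M_p(\zeta)-M_p(\eta_1).
$$
Let $p\to0$ and then $\zeta\to0$. The bound becomes $M(0+)-M(\eta_1)$, which does not depend on $\Delta$ and vanishes as $\eta\to0$. This proves (17).

**Step 6: the entropy of $T$.** Let $w(x):=\min\{\bar w,1/x\}$, with $w(0)=\bar w$. This is the minimizer in (2), so $\ell(x)=xw(x)-\ln w(x)-1$. The function $-\ln w$ is nondecreasing and $\bar w$-Lipschitz.

Condition on $(K,X,T^0)$. Consider a test process of growing sets $(A_t)_{0\le t\le1}$ with $A_0=T^0$. Each $j\in K\setminus\mathcal H$ that has not yet joined does so at rate
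$$
\rho_j(t):=\begin{cases}\delta,&\text{if }A_{t-}\text{ contains a core of }j,\\[2pt] \dfrac{w(k_j)}{1+\delta-t},&\text{otherwise.}\end{cases}
$$
The density that exactly the elements of a set $A$ join, at times $(t_i)_{i\in A}$, is
$$
\prod_{i\in A}\rho_i(t_i)\,\exp\Big(-\int_0^1\sum_{j\in K\setminus(\mathcal H\cup A_t)}\rho_j(t)\,dt\Big).
$$

Given $(X,T)$, the true times $(\tau_i)_{i\in T}$ are i.i.d. uniform on $[0,1]$. So the true density of $(T^1,(\tau_i)_{i\in T^1})$ is the conditional probability of $T^1$. Nonnegativity of relative entropy gives
$$
H(T|K,X,T^0)\le\mathbb E\sum_{j\in K}\int_0^1\rho_j(t)\,dt-\mathbb E\sum_{i\in T^1}\ln\rho_i(\tau_i). \tag{18}
$$
Here the rates are evaluated along $A_t=T^0\cup T_t$, and the first sum has been enlarged to all of $K$.

*The first term of (18).* If $\tau$ is the maximum of $m$ independent uniform variables on $[0,1]$, then
$$
\mathbb E\int_0^\tau\frac{dt}{1+\delta-t}\le\mathbb E\ln\frac1{1-\tau}=\gamma_m .
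$$
Given $(X,T)$, the expected integral of $\rho_j$ is therefore at most:

- $\delta$, if $T^0$ contains a core of $j$, which covers the empty core;
- $\delta+w(d_i)$, if $j\in B_i$ for some $i\in T^1$, because then $k_j\ge d_i$;
- $\delta+\bar w\gamma_m$, if $T$ contains a core of $j$ of size $m\ge2$;
- $\bar w\ln(1+1/\delta)$, if $T$ contains no core of $j$.

These cases cover every $j\in K$. By (15), the first term is at most
$$
\mathbb E\sum_{i\in T^1}d_iw(d_i)+\bar w\mu\sum_{m=2}^r\gamma_ma_m+\varepsilon\mu. \tag{19}
$$

*The second term of (18).* Call $i\in T$ exceptional if $T\setminus\{i\}$ contains a core of $i$. Given $X$, the set $T\setminus\{i\}$ is independent of the event $i\in T$. By (10), the expected number of exceptional elements is at most
$$
p\,\mathbb E\sum_{i\in G}\phi_i(\emptyset)\big(p^{-1/2}+4r\eta_1^{-2}\big)=o(\mu),
$$
where $p^{-1/2}$ accounts for the empty core. For every $i\in T^1$,
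$$
-\ln\rho_i(\tau_i)\le-\ln w(d_i)+\bar w(k_i-d_i)^++\ln(1+\delta-\tau_i)+1\{i\text{ exceptional}\}\,\Big|\ln\frac{\bar w}{\delta^2}\Big|.
$$
Also $\int_0^1\ln(1+\delta-t)\,dt\to-1$ as $\delta\to0$. By (17), the second term is at most
$$
\mathbb E\sum_{i\in T^1}\big(-\ln w(d_i)-1\big)+\varepsilon\mu. \tag{20}
$$

Combining (16) and (18)–(20),
$$
H(T|K,X)\le\mathbb E\sum_{i\in T^1}\ell(d_i)+\bar w\mu\sum_{m=2}^r\gamma_ma_m+\varepsilon\mu .
$$
Each $d_i$ is an integer, so $\ell(d_i)\le\Phi(\theta)+\theta d_i$. Since $\mathbb E|T^0|\le\varepsilon\mu$, (14) gives
$$
\frac{H(T|K,X)}\mu\le\Phi(\theta)+\theta\Big(a_1+\frac{28}{27}\sum_{m=2}^r\gamma_ma_m\Big)+\varepsilon\le\Phi(\theta)+\theta\Gamma+\varepsilon .
$$
The left side does not depend on the four parameters, so (9) follows. ∎

### B. Proof of Lemma 7

The scheme is a multi-letter instance of the decode-and-compress scheme of [3, Theorem 7].

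Take $m$ i.i.d. bits with law $\pi^*$ and repeat each one $k$ times. Permute the result by an independent uniform permutation $Q$ of the $mk$ positions. Call the resulting block $X$, and let $Y$ be its output.

Given its type, $X$ is uniform on the type class. That type is the empirical law $\hat\pi$ of the $m$ bits, and $\mathbb ED(\hat\pi\|\pi^*)\le\mathbb E\chi^2(\hat\pi\|\pi^*)=1/m$. The usual lower bound on the probability of a type class gives
$$
D\big(P_X\,\|\,(\pi^*)^{\otimes mk}\big)\le\ln(mk+1)+k .
$$
Each coordinate of $X$ has law $\pi^*$. By data processing,
$$
I(X;Y)=mk\,\iota(p)-D\Big(P_Y\,\Big\|\prod_iP_{Y_i}\Big)\ge mk\,\iota(p)-\ln(mk+1)-k .
$$
With $q:=1-(1-p)^k$ we have $I(X;Y|Q)=m\,\iota(q)$. Hence, as $m\to\infty$,
$$
I(Q;Y)\ge mk\,\iota(p)-m\,\iota(q)-o(m).
$$

Now code over many such blocks with two independent random codebooks. The first consists of i.i.d. uniform permutations, at a rate just below $I(Q;Y)$ per block. The second consists of i.i.d. $\pi^*$ bits, at a rate just below $\iota(2q-q^2)$ per bit.

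The relay and the destination have the same channel, so both can decode the first message by joint typicality. Each then undoes the permutations and merges the $k$ outputs belonging to each bit. Each now sees the second codeword through $W_q$.

The relay describes its merged sequence losslessly. When $kp\le1$, the rate this requires per channel use is
$$
\frac1k\Big[cq+\alpha q\ln\frac1q-(1-\alpha q)\ln(1-\alpha q)\Big]<\frac1k\Big[cq+\alpha q\ln\frac eq\Big]\le C_0(p,k),
$$
where the last step uses $q\le kp$. The destination then sees the second codeword through $W_{2q-q^2}$ and decodes it.

Let $m\to\infty$ and put $\lambda=-\ln(1-p)$. By Proposition 1(b),
$$
C\big(p,C_0(p,k)\big)\ge\iota(p)+\frac{\iota(2q-q^2)-\iota(q)}k=2c\lambda-c\alpha\Big(\frac12+\frac{3k}2\Big)\lambda^2+O(\lambda^3).
$$
Since $C(p,\infty)=2c\lambda-2c\alpha\lambda^2+O(\lambda^3)$, the lemma follows. ∎

## VI. Discussion

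The threshold $14$ comes from the factor $28/27$ in (14), which is set by cores of size two. For noninteger $\kappa<14$ we have not determined the limit. Codes with many parity checks of weight three, such as simplex codes, are natural competitors to repetition in that range.

Corollary 9 concerns the capacity as a function of both $p$ and $C_0$. It does not exclude a formula at one fixed $p$, a formula on part of the parameter range, or a description with unbounded auxiliary alphabets. It also says nothing about computability.

The proof uses two features of our channels: delivered symbols are rare, and each one determines its input. The binary symmetric and Gaussian channels have neither feature, and our argument does not decide whether their relay capacities also have infinitely many corners in some limit.
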